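\documentclass[letterpaper, 10 pt]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\exampleend}{\hfill $\triangle$}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{Limits of Robust Target Controllability under Christmas Trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
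Peruzzo, Baggio, and Ticozzi gave conditions for structural target controllability of elementary Christmas trees. Their proof yields a stronger property, which we call robustness: target controllability for all non-zero real weights such that the non-zero eigenvalues of the network are simple. This paper studies how far conditions with this guarantee can be improved. On general Christmas trees, every structurally target controllable set of $q(q+1)/2$ nodes has a robust subset of $q$ nodes, and we construct examples showing that this is exact for every $q$. On elementary Christmas trees, a quarter of the nodes can always be retained, and no fraction above two thirds can be guaranteed. Recognizing the robust sets of elementary Christmas trees is complete for the universal theory of the reals, even if all cycles are self-loops. Using the recent Diophantine definition of $\Zb$ in $\Qb$, we deduce that the version with integer weights is undecidable for some fixed number of cycles.
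\end{abstract}

\section{Introduction}

The interconnections of a large network system are usually known much better than their strengths. Structural controllability \cite{Lin} responds to this by asking what the graph implies for almost all edge weights. When only selected nodes have to be steered, the corresponding notion is structural target controllability \cite{MP,Gao}.

A statement about almost all weights does not say which weights must be avoided. The recent work \cite{PBT} is notable in this respect. It introduces Christmas trees, which are directed trees decorated with cycles, and gives a sufficient condition for structural target controllability of a subclass called elementary. The proof rests on a Vandermonde determinant, so it applies to \emph{every} choice of non-zero weights in which different cycles have different weights. To use the result on a given network, it is therefore enough to know that no non-zero eigenvalue is repeated. We call a target set with this guarantee robust.

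The authors of \cite{PBT} propose two improvements: a condition that is also necessary, and an extension to all Christmas trees. Here we examine how much of this program can be carried out without giving up robustness.

\noindent\textbf{Contribution.} We prove three results.
First, we find the exact worst case for general Christmas trees. A structurally target controllable set of $q(q+1)/2$ nodes always contains $q$ nodes forming a robust set. For every $q$ we construct such a set whose output controllability matrix drops to rank $q$ at weights with simple non-zero eigenvalues.
Second, we show that on elementary Christmas trees the best fraction of a structurally target controllable set that can always be retained lies between $1/4$ and $2/3$. By comparison, the condition of \cite{PBT} may certify only $O(m)$ nodes of a robust set of size $m^2$.
Third, we encode any system of integer polynomial equations in the distinct cycle weights at which a target set of an elementary Christmas tree fails. Recognizing robust sets in this class is thus $\forall\Rb$-complete, and no exact condition can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For integer weights, the encoding and the preprint \cite{BB} rule out every algorithm. These hardness results concern robustness, not the structural property.

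\noindent\textbf{Organization.} Sec.~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:existing} defines robustness and discusses earlier work. Secs.~\ref{sec:general}, \ref{sec:equal}, and \ref{sec:hard} prove the three results in turn. Sec.~\ref{sec:concl} lists the questions that remain.

\noindent\textbf{Notation.} Sets are calligraphic, and $|\Sc|$ is the size of $\Sc$. The order of a non-zero power series is its smallest exponent. The degree of a rational function is the degree of its numerator minus that of its denominator. The class $\exists\Rb$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations. Allowing inequalities gives the same class, and $\mathrm{NP}\subseteq\exists\Rb$ \cite{SS}. The class of complementary problems is $\forall\Rb$.

\section{Preliminaries}\label{sec:prelim}

We study single-input structured systems
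\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\Rb^n$. The graph of \eqref{eq:sys} has an input node $u$ and state nodes $1,\dots,n$. It has an edge $(i,j)$ for each entry $[A]_{ji}$ not fixed to zero, and an edge $(u,j)$ for each such entry $[B]_j$. A \emph{realization} gives every edge a non-zero real weight.

The matrix $C$ selects the states in a target set $\Tc$. This set is \emph{target controllable} in a realization if
\[
\Rc(\Tc)=C[B\ AB\ \cdots\ A^{n-1}B]
\]
has rank $|\Tc|$, and otherwise we say that it \emph{fails}. It is \emph{structurally target controllable} if it is target controllable in some realization. Equivalently, some minor of $\Rc(\Tc)$ of size $|\Tc|$ is a non-zero polynomial in the weights. Both properties pass to subsets.

Paths may repeat nodes, and the weight of a path is the product of its edge weights. A \emph{stem} is a path from $u$ without repeated nodes. The \emph{depth} $\ell(t)$ is the distance from $u$ to $t$. We write $r_c$ and $\alpha_c$ for the length and weight of a cycle $c$. The set $\Cc(t)$ consists of the cycles that contain $t$ or from which $t$ can be reached; in the terminology of \cite{PBT}, $t$ is backward-connected to them. We call $t$ \emph{free} if $\Cc(t)=\emptyset$.

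\begin{definition}[Christmas tree \cite{PBT}]
System \eqref{eq:sys} is a Christmas tree if all state nodes are reachable from $u$, the cycles are node-disjoint, each cycle has exactly one node of in-degree two, and every other state node has in-degree one. It is elementary if, moreover, all cycles have the same length and $|\Cc(t)|\le1$ for every $t$.
\end{definition}

Suppose that all cycles have length $r$, with $r=1$ if there are none. Write $\ell(t)=i+r\,d(t)$ with $0\le i<r$. Then $t$ belongs to the $i$-th \emph{periodic class}, and $d(t)$ is its \emph{level}.

\section{Robust target controllability and existing results}\label{sec:existing}

For directed networks, the classical sufficient conditions for structural target controllability use covers by disjoint stems and cycles \cite{Hosoe} or targets at distinct depths \cite{Gao}. Bounds on the generic rank of $\Rc(\Tc)$ appear in \cite{MP}.

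The condition of \cite{PBT} goes further on elementary Christmas trees. A \emph{child} of a non-free node $t$ is a node $s$ with $\Cc(s)=\Cc(t)$ and $\ell(s)=\ell(t)+r$. Call a target \emph{terminal} if it is not free and has no child in $\Tc$.

\begin{proposition}[{\cite[Thm.~1]{PBT}}]\label{prop:PBT}
A set $\Tc$ in an elementary Christmas tree is structurally target controllable if, within each periodic class, the non-terminal targets have distinct depths and the terminal targets have distinct sets $\Cc(t)$.
\end{proposition}

The next definition describes what the proof of this result actually provides (see Remark~\ref{rem:PBT}).

\begin{definition}[Robust target controllability]
A realization is \emph{non-resonant} if the non-zero eigenvalues of $A$ are simple. A set is \emph{robust} if it is target controllable in every non-resonant realization.
\end{definition}

In a Christmas tree, $\det(I-zA)=\prod_c(1-\alpha_cz^{r_c})$. Non-resonance thus means that these factors are pairwise coprime. For cycles of equal length, it means that the $\alpha_c$ are distinct.

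Let $\kappa(\Tc)$ be the largest size of a robust subset of $\Tc$. Let $\mu(\Tc)$ be the smallest rank of $\Rc(\Tc)$ over non-resonant realizations. Then
\[
\kappa(\Tc)\le\mu(\Tc)\le|\Tc|.
\]
Our guarantees are for $\kappa$. Our counterexamples bound $\mu$, so they apply even if the targets to be retained are chosen after the weights are known.

Robustness lies between structural target controllability and its strong version, which quantifies over all weights \cite{MY,MCT}. Conditions for another restricted family of weights, the distance-information preserving matrices, are given in \cite{vW}. That family does not exclude repeated eigenvalues.

The closest algebraic work known to us is \cite{GKP}. It considers $s$ shifted powers $(z-a_i)^{e_i}$ that are independent for generic shifts, and improves a square-root bound on the dimension of their span to a linear one. It also discusses dependencies caused by roots of unity. Secs.~\ref{sec:general} and \ref{sec:equal} ask the analogous question for a different family of functions. Sec.~\ref{sec:hard} follows the usual plan of universality theorems \cite{Mnev}, in which additions and multiplications are simulated one at a time.

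\section{The exact bound for general Christmas trees}\label{sec:general}

We first express the rank of $\Rc(\Tc)$ through rational functions. For elementary trees, this restates \cite[Lemma~1]{PBT}.

\begin{lemma}\label{lem:f}
Consider a Christmas tree with real weights that are non-zero on the stems ending in $\Tc$. The rank of $\Rc(\Tc)$ is the dimension of the real span of
\begin{equation}\label{eq:f}
f_t(z)=\frac{z^{\ell(t)}}{\prod_{c\in\Cc(t)}(1-\alpha_cz^{r_c})},\qquad t\in\Tc .
\end{equation}
\end{lemma}

\begin{proof}
The strongly connected components of the state nodes are single nodes and cycles, and exactly one edge enters each of them. Contracting the cycles therefore gives a tree rooted at $u$. Hence a unique stem ends in $t$, and the cycles it meets are those of $\Cc(t)$.

Every path from $u$ to $t$ arises in exactly one way by adding full turns around these cycles to the stem. Since $[A^{k-1}B]_t$ is the total weight of such paths of length $k$, we obtain
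$\sum_{k\ge1}[A^{k-1}B]_tz^k=\beta_tf_t(z)$,
where $\beta_t\neq0$ is the weight of the stem. By the Cayley--Hamilton theorem, the columns $CA^{k-1}B$ with $k>n$ do not increase the rank.
\end{proof}

We partition a set of nodes into \emph{groups} according to the value of $\Cc(t)$, and list the groups by non-decreasing $|\Cc(t)|$. In a structurally target controllable set, the nodes of a group have distinct depths, since otherwise two functions \eqref{eq:f} would coincide.

\begin{lemma}\label{lem:poles}
A set in a Christmas tree is robust if the nodes of its first group have distinct depths and every later group is a single node.
\end{lemma}

\begin{proof}
The functions of the first group have distinct orders, so they are independent. Let $\{t\}$ be a later group. Then $t$ is not free; let $c$ be the last cycle met by its stem. If $c\in\Cc(s)$, then $\Cc(t)\subseteq\Cc(s)$, which is impossible for $s$ in an earlier group. In a non-resonant realization, $f_t$ therefore has a pole that no earlier function has.
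\end{proof}

\begin{theorem}[General Christmas trees]\label{thm:general}
\begin{enumerate}[i)]
\item Every structurally target controllable set $\Tc$ in a Christmas tree satisfies
\[
|\Tc|\le\tfrac12\,\kappa(\Tc)\,(\kappa(\Tc)+1).
\]
\item For every $q\ge1$, there are a Christmas tree and a structurally target controllable set $\Tc$ with
\[
|\Tc|=\tfrac12\,q(q+1),\qquad \kappa(\Tc)=\mu(\Tc)=q .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $\Tc_1,\dots,\Tc_g$ be the groups of $\Tc$. By Lemma~\ref{lem:poles}, $\Tc_i$ together with one node from each later group is robust. Thus $1\le|\Tc_i|\le\kappa(\Tc)-(g-i)$. These upper bounds are distinct integers between $1$ and $\kappa(\Tc)$, and summing them proves the claim.

ii) Choose $N=2^\nu\ge q$ with $\nu\ge1$. A \emph{garland} is a path of $\nu+1$ nodes carrying cycles of lengths $1,1,2,\dots,2^{\nu-1}$, one per node. Each cycle meets the path only in that node.

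Form a trunk consisting of $u$, a node $v_0$, and then $q-1$ garlands in series. Let $v_i$ be the last trunk node of the $i$-th garland, and fix $d>\ell(v_{q-1})$. From each $v_i$, $0\le i<q$, start a new path, and take as targets its nodes of depths $d,d+N,\dots,d+iN$. This gives a Christmas tree with $q(q+1)/2$ targets. Their functions are
\begin{equation}\label{eq:fij}
f_{ij}=\frac{z^{d+jN}}{Q_1\cdots Q_i},\qquad 0\le j\le i<q,
\end{equation}
where $Q_i$ is the product of $1-\alpha_cz^{r_c}$ over the $i$-th garland.

To prove structural target controllability, keep one self-loop in each garland and set the other cycle edges to zero. Give all remaining edges weight one. The stems to the targets use no cycle edge, so Lemma~\ref{lem:f} applies. Now $f_{ij}$ has degree $d+jN-i$. These degrees are distinct because $0\le i<N$. The functions are independent, so a minor of size $|\Tc|$ is a non-zero polynomial in the weights.

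Next, give the cycles of the $i$-th garland the weights $i,-i,-i^2,\dots,-i^{N/2}$, for $i=1,\dots,q-1$. Then
\[
Q_i=(1-iz)\prod_{e=0}^{\nu-1}\bigl(1+(iz)^{2^e}\bigr)=1-i^Nz^N .
\]
The roots of $Q_i$ are simple and have modulus $1/i$, so the realization is non-resonant. Each function \eqref{eq:fij} now has the form
\[
\frac{z^d\,P(z^N)}{Q_1\cdots Q_{q-1}},\qquad \deg P=j+q-1-i<q .
\]
Hence $\mu(\Tc)\le q$, while part i) gives $\kappa(\Tc)\ge q$.
\end{proof}

Part i) uses only distinct depths and distinct cycles, the two ingredients of \cite[Cor.~1]{PBT}. By part ii), no condition implying robustness has a better worst-case guarantee on general Christmas trees.

\section{Christmas trees with cycles of equal length}\label{sec:equal}

In this section all cycles have length $r$. For $t$ in the $i$-th periodic class, all exponents of the series $f_t$ are congruent to $i$ modulo $r$. As observed in \cite{PBT}, the classes can therefore be treated separately.

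\begin{remark}\label{rem:PBT}
The sets of Proposition~\ref{prop:PBT} are robust. Indeed, if $s$ is a child of $t$ and $\Cc(t)=\{c\}$, then $f_t-\alpha_cf_s=z^{\ell(t)}$. A triangular transformation thus turns the functions of one class into distinct monomials and functions with disjoint, non-empty sets of poles.
\end{remark}

The following lemma shows that robust sets can be stacked, provided that enough levels are left empty between them.

\begin{lemma}\label{lem:stack}
Let $\Sc$ lie in one periodic class and have levels in $\{a,\dots,b\}$. Put $s=|\bigcup_{t\in\Sc}\Cc(t)|$.
\begin{enumerate}[i)]
\item If $\Sc$ is structurally target controllable, then $|\Sc|\le b-a+1+s$.
\item If $\Sc$ is robust, and $\Sc'$ is a robust set in the same class with all levels greater than $b+s$, then $\Sc\cup\Sc'$ is robust.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be the index of the class. Divide all functions by $z^i$ and put $w=z^r$. Let $Q$ be the product of $1-\alpha_cw$ over the $s$ cycles. The functions of $\Sc$ belong to
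\[
\{\,w^aP(w)/Q(w)\ :\ \deg P\le b-a+s\,\}.
\]
The dimension of this space gives i). Its non-zero elements have order at most $b+s$ in $w$, whereas non-zero combinations of the functions of $\Sc'$ have larger order. The two spans meet only in zero, which gives ii).
\end{proof}

\begin{theorem}[Cycles of equal length]\label{thm:equal}
Consider a Christmas tree whose cycles have equal length and in which $|\Cc(t)|\le h$ for all $t$, where $1\le h\le n$. Every structurally target controllable set $\Tc$ has a robust subset of size at least $|\Tc|/(4h)$, computable in polynomial time. In particular, $\kappa(\Tc)\ge|\Tc|/4$ in elementary Christmas trees.
\end{theorem}

\begin{proof}
We may assume that $\Tc$ is non-empty and lies in one class, and we use induction on $|\Tc|$. Let $a$ be its smallest level. For $L\ge1$, let $\Tc(L)$ be the set of targets of level less than $a+L$.

Form $\Bc(L)$ by taking all free nodes of $\Tc(L)$ and one node from each of its other groups. This set is robust by Lemma~\ref{lem:poles}. Its size $g(L)$ is positive, bounded, and non-decreasing in $L$. Moreover, the sets $\Cc(t)$ with $t\in\Tc(L)$ contain at most $hg(L)$ cycles in total.

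Let $L$ be the largest integer with $hg(L)\ge L$. Maximality gives $hg(L)\le hg(L+1)\le L$, so $hg(L)=L$. It also gives $hg(2L)<2L$. By Lemma~\ref{lem:stack}~i),
\[
|\Tc(2L)|\le 2L+hg(2L)<4L=4h\,|\Bc(L)| .
\]
By induction, $\Tc\setminus\Tc(2L)$ has a robust subset $\Sc'$ containing at least a fraction $1/(4h)$ of its nodes. The levels of $\Sc'$ are at least $a+2L$. Lemma~\ref{lem:stack}~ii), with $b=a+L-1$ and $s\le L$, shows that $\Bc(L)\cup\Sc'$ is robust. It has the required size. Since $L\le h|\Tc|$ at every step, the procedure takes polynomial time.
\end{proof}

All our remaining constructions use one kind of elementary Christmas tree. A \emph{fan} with $m$ loops consists of $m+1$ paths leaving $u$ and otherwise disjoint. Path $j=1,\dots,m$ has a self-loop of weight $\alpha_j$ at its first state node, and the last path has none. A target set is specified by the set $\Dc_j$ of target depths on each path $j$ and the set $\Fc$ of target depths on the loopless path.

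\begin{example}[Gain over Proposition~\ref{prop:PBT}]
Take $\Fc=\emptyset$ and $\Dc_j=\{1+i(m+1):0\le i<m\}$ for all $j$. By Lemmas~\ref{lem:poles} and \ref{lem:stack}, these $m^2$ targets form a robust set. None has a child in the set, so Proposition~\ref{prop:PBT} certifies at most $m$ of them. If some loops are deleted first, as \cite[Remark~1]{PBT} permits, it certifies at most one target per remaining loop and one free target per depth. The total is at most $2m$.\exampleend
\end{example}

\begin{example}[No fraction above two thirds]
Take $m=2$, $\Dc_1=\Dc_2=\{3i+1:0\le i\le k\}$, and $\Fc=\{3i+2:0\le i<k\}$. Subtract from each non-free function $\alpha_j^3$ times the next one on its path. This leaves two functions with distinct poles and, for $0\le i<k$, the polynomials
\[
z^{3i+2},\qquad z^{3i+1}(1+\alpha_jz+\alpha_j^2z^2),\quad j=1,2 .
\]
The rank is $3k+2=|\Tc|$ if $\alpha_1^2\ne\alpha_2^2$, and it is $2k+2$ if $\alpha_2=-\alpha_1$. Thus $\mu(\Tc)/|\Tc|\to2/3$, and the constant $1/4$ cannot be raised above $2/3$.\exampleend
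\end{example}

\section{Hardness of exact conditions for elementary Christmas trees}\label{sec:hard}

We now show that the robust sets of a fan are hard to recognize. The starting point is a description of failure in terms of sequences.

\begin{lemma}\label{lem:seq}
A target set fails in a non-resonant realization of a fan if and only if there are finitely supported sequences $y_1,\dots,y_m:\Zb\to\Rb$, not all zero, such that
\begin{align}
y_j(p)&=\alpha_j\,y_j(p-1) &&\text{for } p\notin\Dc_j,\label{eq:S1}\\
\textstyle\sum_j y_j(p)&=0 &&\text{for } p\notin\Fc.\label{eq:S2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:f}, failure means that
\[
P_0+\sum_{j=1}^m\frac{P_j}{1-\alpha_jz}=0
\]
for polynomials $P_0$ and $P_j$, not all zero, with exponents in $\Fc$ and $\Dc_j$ respectively. The $\alpha_j$ are distinct, so each quotient must be a polynomial $\sum_py_j(p)z^p$. The restrictions on the exponents of $P_j$ and $P_0$ are then \eqref{eq:S1} and \eqref{eq:S2}. The $y_j$ cannot all vanish, since all the polynomials would vanish with them. Conversely, such sequences define $P_j$ and $P_0$ by the same formulas.
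\end{proof}

\begin{example}[Fermat curves]
For $e\ge1$, take $\Dc_1=\{1,2e+2\}$, $\Dc_2=\{1,e+2\}$, $\Dc_3=\{e+1,2e+2\}$, and $\Fc=\{2,\dots,2e\}\setminus\{e+1\}$. Only the depths $1$, $e+1$, and $2e+1$ impose constraints in \eqref{eq:S2}. Up to scale, the first two give $y_1(1)=-y_2(1)=1$ and $y_3(e+1)=\alpha_2^e-\alpha_1^e$. The third then shows that a non-resonant realization fails exactly when
\[
(\alpha_2/\alpha_1)^e+(\alpha_1/\alpha_3)^e=1 .
\]
For $e=1$, six structurally target controllable nodes fail at the positive weights $(2,1,4)$. For $e\ge3$, the set is not robust, yet by Fermat's last theorem \cite{Wiles} it fails in no non-resonant rational realization.\exampleend
\end{example}

To obtain arbitrary equations, we must use each loop many times. The difficulty is that $y_j$ may be non-zero between two uses. We have to force these unwanted values to vanish while another non-zero signal passes through the same depths. Without such a signal, failure would follow from any one of the equations rather than from all of them together.

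Call loops $1$ and $2$ \emph{carriers} and the others \emph{data loops}. Split the depths $1,\dots,H$ into consecutive segments of two alternating kinds, beginning and ending with a separator.
\begin{enumerate}[1)]
\item A \emph{separator} consists of $2m$ consecutive triples $(p,p+1,p+2)$. For each triple, put $p+1$ in $\Fc$. Put $p$ in $\Dc_1$ for the first $m$ triples and in $\Dc_2$ for the last $m$.
\item A \emph{window} is specified by distinct data loops $j_1,\dots,j_k$ and positive integer gaps $g_1,\dots,g_k$. It runs from $p_0$ to $p_k$, where $p_i=p_{i-1}+g_i$. Put $p_{i-1}$ and $p_i+1$ in $\Dc_{j_i}$. Put all depths of the window other than $p_0,\dots,p_k$ in $\Fc$.
\end{enumerate}
Finally, put $1$ and $H+1$ in both $\Dc_1$ and $\Dc_2$. With $x_j=\alpha_j/\alpha_1$, associate with each window the equation
\begin{equation}\label{eq:window}
\sum_{\substack{0\le i\le k\\ p_i-p_0\ \mathrm{even}}}(-1)^i\prod_{l=i+1}^{k}x_{j_l}^{g_l}=0 .
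\end{equation}

\begin{lemma}\label{lem:gadget}
This target set fails in a non-resonant realization if and only if $x_2=-1$ and \eqref{eq:window} holds for every window. In particular, it is structurally target controllable.
\end{lemma}

\begin{proof}
Replacing $y_j(p)$ by $\alpha_1^{-p}y_j(p)$, we may use $x_j$ in place of $\alpha_j$ in Lemma~\ref{lem:seq}. Suppose that a non-zero solution of \eqref{eq:S1}--\eqref{eq:S2} exists. Finite support and \eqref{eq:S1} force it to vanish outside $\{1,\dots,H\}$.

\emph{Data loops vanish on separators.} Let a separator begin at depth $a$. For $j\ne1$, the sequence $y_j$ is geometric on its first $m$ triples. For each such triple $(p,p+1,p+2)$, subtract $x_1^2$ times \eqref{eq:S2} at $p$ from \eqref{eq:S2} at $p+2$. This eliminates $y_1$ and gives
\[
\sum_{j\ne1}(x_j^2-x_1^2)\,y_j(a)\,x_j^{3i}=0,\qquad 0\le i<m .
\]
Distinct real numbers have distinct cubes. By the Vandermonde determinant,
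\begin{equation}\label{eq:half}
(x_j^2-x_1^2)\,y_j(a)=0\qquad\text{for } j\ne1 .
\end{equation}
In the same way, the last $m$ triples give $(x_j^2-x_2^2)\,y_j(a+3m)=0$ for $j\neq2$.

The sequence of a data loop $j$ is geometric on the whole separator. If it were non-zero there, we would have both $x_j=-x_1$ and $x_j=-x_2$, contradicting $x_1\ne x_2$. Hence it vanishes. Consequently, $y_1+y_2=0$ at both ends of every triple.

\emph{The windows.} By \eqref{eq:S1} and the previous step, only the data loops $j_1,\dots,j_k$ can be non-zero in a window. Within the window, $y_{j_i}$ is supported between $p_{i-1}$ and $p_i$. Put $\eta_i=y_{j_i}(p_{i-1})$ and $b_i=y_1(p_i)+y_2(p_i)$. Condition \eqref{eq:S2} on the window reads
\begin{equation}\label{eq:rec}
\eta_1=-b_0,\qquad \eta_{i+1}=-b_i-x_{j_i}^{g_i}\eta_i\quad(1\le i\le k),
\end{equation}
with the requirement $\eta_{k+1}=0$.

\emph{The carriers.} We have $y_1(1)=-y_2(1)$. At each depth $1<p\le H$ that does not begin a triple, both carriers obey \eqref{eq:S1}. At the other depths in this range, one of them obeys \eqref{eq:S1} and $y_1(p)=-y_2(p)$. So the carriers are either both zero throughout $\{1,\dots,H\}$ or both nowhere zero on it.

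In the first case, \eqref{eq:rec} makes all sequences zero, which is excluded. In the second, \eqref{eq:half} with $j=2$ gives $x_2=-1$. Just before a window we have $y_1=-y_2=\gamma$ for some $\gamma\ne0$. Therefore $b_i=2\gamma$ if $p_i-p_0$ is even, and $b_i=0$ otherwise. Solving \eqref{eq:rec} gives
\[
\eta_{k+1}=-\sum_{i=0}^k(-1)^{k-i}\,b_i\prod_{l=i+1}^kx_{j_l}^{g_l},
\]
so $\eta_{k+1}=0$ is equivalent to \eqref{eq:window}.

\emph{Converse.} Suppose that $x_2=-1$ and all window equations hold. Start with $y_1(1)=-y_2(1)=1$ and continue up to $H$ by \eqref{eq:S1}. Whenever a carrier is exempt from \eqref{eq:S1}, set it equal to minus the other. Since $x_1^2=x_2^2$, their sum vanishes at both ends of every triple. In each window, define the data sequences on the intervals above by \eqref{eq:rec} and \eqref{eq:S1}. Set all remaining values to zero. Then \eqref{eq:S1} and \eqref{eq:S2} hold, and the target set fails.
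\end{proof}

\begin{theorem}[Universality of the failing weights]\label{thm:univ}
From a finite system of polynomial equations with integer coefficients, one can construct in polynomial time a fan and a structurally target controllable set $\Tc$ with the following property. For every subfield $\Kb\subseteq\Rb$, the system has a solution over $\Kb$ if and only if $\Tc$ fails in some non-resonant realization with weights in $\Kb$.
\end{theorem}

\begin{proof}
We rewrite the system three times, preserving solvability over every $\Kb$.

\emph{Alternating equations.} Introduce an unknown for each intermediate sum and product, building the coefficients from their binary expansions. All equations then have one of the forms $X_i=1$, $X_i+X_j=X_k$, and $X_iX_j=X_k$.

Every $X\in\Kb$ is a difference of two non-zero squares, namely those of $(\xi+X/\xi)/2$ and $(\xi-X/\xi)/2$, for any $\xi\in\Kb$ with $\xi^2\notin\{0,X,-X\}$. We may therefore substitute $X_i=Y_i-Z_i$, where $Y_i=w_{2i-1}^2$, $Z_i=w_{2i}^2$, and the $w$'s are non-zero unknowns. The three forms become
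\begin{gather*}
1-Y_i+Z_i=0,\\
Y_i-Z_i+Y_j-Z_j+Z_k-Y_k=0,\\
Y_iY_j-Y_iZ_j+Z_iZ_j-Z_iY_j+Z_k-Y_k=0 .
\end{gather*}
Each has the shape
\begin{equation}\label{eq:alt}
M_0-M_1+\dots+(-1)^sM_s=0,
\end{equation}
where the $M_l$ are monomials with coefficient one in the squares of the $w$'s.

\emph{Two basic equations.} We next use only equations of the types
\begin{align}
1+v_1+v_1v_2+\dots+v_1v_2\cdots v_s&=0,\label{eq:A}\\
1+v_0\,v_1^{2e_1}\cdots v_s^{2e_s}&=0.\label{eq:B}
\end{align}
All unknowns are non-zero, and different symbols within one equation stand for different unknowns. The $e_l$ are positive integers, and $s=0$ is allowed in \eqref{eq:B}.

Introduce an unknown $\sigma$ with $1+\sigma=0$. For each $w$, introduce $\bar w$ with $1+\sigma w^2\bar w^2=0$, which says that $\bar w^2=w^{-2}$. Each ratio $M_{l-1}/M_l$ in \eqref{eq:alt} can now be written as a monomial in the $w^2$ and $\bar w^2$.

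For each $l$, introduce a new unknown $v_l$ and impose $1+v_lM_{l-1}/M_l=0$, which is of type \eqref{eq:B}. Then $v_1\cdots v_l=(-1)^lM_l/M_0$, so \eqref{eq:alt} is equivalent to \eqref{eq:A}. All the new unknowns can be given non-zero values in $\Kb$ whenever the $w$'s have such values.

\emph{Windows.} Give each unknown $v$ two data loops $j,j'$ of its own, and interpret it as $v=x_jx_{j'}$.

For \eqref{eq:A}, use a window that lists the two loops of $v_s$, then those of $v_{s-1}$, and so on, with all gaps equal to one. Exactly the even indices contribute to \eqref{eq:window}, which becomes \eqref{eq:A}.

For \eqref{eq:B}, list one loop of $v_0$ with gap one, then both loops of each $v_l$, $l\geq 1$, with gaps $2e_l$, and finally the other loop of $v_0$ with gap one. Only the indices $0$ and $2s+2$ contribute, and \eqref{eq:window} becomes \eqref{eq:B}.

Let $\Tc$ be the target set built from these windows. There are polynomially many loops and windows, and the windows have bounded length, so the construction takes polynomial time. By Lemma~\ref{lem:gadget}, $\Tc$ is structurally target controllable, and every failing non-resonant realization over $\Kb$ yields a solution over $\Kb$.

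Conversely, take a solution over $\Kb$ and set $x_1=1$, $x_2=-1$. Process the unknowns one at a time, writing $x_j=\xi$ and $x_{j'}=v/\xi$ with $\xi\in\Kb\setminus\{0\}$. Only finitely many $\xi$ make these two numbers equal to each other or to an earlier one. We can thus keep all $x_j$ distinct. Give loop $j$ the weight $x_j$ and all other edges weight one. This realization is non-resonant, and $\Tc$ fails in it by Lemma~\ref{lem:gadget}.
\end{proof}

\begin{corollary}\label{cor:real}
Deciding whether a set in an elementary Christmas tree is robust is $\forall\Rb$-complete. It remains $\forall\Rb$-hard for structurally target controllable sets in fans.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:univ} with $\Kb=\Rb$. A set is not robust exactly when there are non-zero edge weights with distinct cycle weights and a vector $\lambda\ne0$ with $\lambda^\top\Rc(\Tc)=0$. With the vectors $A^kB$ as auxiliary unknowns, this is an existential formula of polynomial size.
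\end{proof}

Since $\mathrm{coNP}\subseteq\forall\Rb$, robust sets cannot be recognized in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, they cannot be characterized by the existence of a cover, a matching, or any other certificate verifiable in polynomial time.

For integer weights the obstruction is stronger. Hilbert's tenth problem over $\Qb$ was answered negatively in the recent preprint \cite{OAI}, and Theorem~\ref{thm:univ} with $\Kb=\Qb$ transfers this answer to fans. To fix the number of loops, we use the following two results. Here a subset of a ring is \emph{Diophantine} if it is a coordinate projection of the solution set, over that ring, of finitely many integer polynomial equations.
\begin{enumerate}[R1)]
\item Every recursively enumerable set of integers is Diophantine over $\Zb$ \cite{Mat}.
\item The set $\Zb$ is Diophantine over $\Qb$ (preprint \cite[Thm.~A]{BB}).
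\end{enumerate}

\begin{corollary}\label{cor:int}
By R1 and R2, there is a constant $m$ for which no algorithm solves the following problem. Given a structurally target controllable set in a fan with $m$ loops, decide whether it is target controllable in every non-resonant realization with integer weights.
\end{corollary}

\begin{proof}
Let $\mathcal{H}$ be a recursively enumerable, undecidable set of positive integers. By R1 and R2, there is a fixed polynomial system whose rational solutions all have $X_1=4$, and on which $X_2$ takes exactly the values $4^e$ with $e\in\mathcal{H}$.

Given $e\geq 1$, apply the construction of Theorem~\ref{thm:univ} with one more unknown $w_0$ and two more equations of the shape \eqref{eq:alt}:
\[
w_0^2-Y_1+Z_1=0,\qquad w_0^{2e}-Y_2+Z_2=0 .
\]
They impose $X_2=4^e$. The value of $e$ affects the gaps but not the number of loops. The resulting set fails in a non-resonant rational realization exactly when $e\in\mathcal{H}$. By Lemma~\ref{lem:gadget}, failure depends only on the ratios of the loop weights. Clearing denominators shows that a rational failure exists exactly when an integer one does.
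\end{proof}

\begin{remark}
Corollary~\ref{cor:real} is not inherited from the strong version of the problem, which is easy on elementary Christmas trees. In one periodic class, let $d_1\le\dots\le d_k$ be the levels of the non-free targets. The targets of the class are controllable in \emph{all} realizations if and only if the free ones have distinct levels and each interval $[d_i,d_{i+1})$ contains an integer that is not the level of a free target.

Indeed, if an interval has no such integer, unit weights make the difference of the two corresponding functions a combination of the free ones. Conversely, if the condition holds, deleting the coefficients at the levels of the free targets leaves the other series with distinct orders.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have examined how far the condition of \cite{PBT} can be extended while remaining valid for all non-resonant weights. On elementary Christmas trees, a quarter of any structurally target controllable set can be certified efficiently, but deciding robustness exactly is $\forall\Rb$-complete. On general Christmas trees, the best possible guarantee is $q$ targets out of $q(q+1)/2$.

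Several questions remain. We have not determined the optimal constant between $1/4$ and $2/3$. The example of Theorem~\ref{thm:general} has both cycles of different lengths and several cycles along one stem, and we do not know whether either feature alone causes an unbounded loss. Finally, the constructions of Theorems~\ref{thm:general} and \ref{thm:univ} use negative weights, so the corresponding problems for positive networks are left open.

\begin{thebibliography}{99}

\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{MP} K.~Murota and S.~Poljak, ``Note on a graph-theoretic criterion for structural output controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~8, pp.~939--942, 1990.

\bibitem{Gao} J.~Gao, Y.-Y. Liu, R.~M. D'Souza, and A.-L. Barab\'asi, ``Target control of complex networks,'' \emph{Nature Communications}, vol.~5, art.~5415, 2014.

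\bibitem{PBT} M.~Peruzzo, G.~Baggio, and F.~Ticozzi, ``Finding conditions for target controllability under Christmas trees,'' arXiv:2504.17406, 2025.

\bibitem{BB} M.~Bhargava and A.~Burungale, ``A Diophantine definition of $\Zb$ in $\Qb$,'' arXiv:2611.16130, 2026.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}, ``Fixed points, Nash equilibria, and the existential theory of the reals,'' \emph{Theory Comput. Syst.}, vol.~60, pp.~172--193, 2017.

\bibitem{Hosoe} S.~Hosoe, ``Determination of generic dimensions of controllable subspaces and its application,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~6, pp.~1192--1196, 1980.

\bibitem{MY} H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp.~123--138, 1979.

\bibitem{MCT} N.~Monshizadeh, M.~K. Camlibel, and H.~L. Trentelman, ``Strong targeted controllability of dynamical networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

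\bibitem{vW} H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, 2017; arXiv:1608.02256.

\bibitem{GKP} I.~Garc\'ia-Marco, P.~Koiran, and T.~Pecatte, ``On the linear independence of shifted powers,'' \emph{J. Complexity}, vol.~45, 2018; arXiv:1705.03842.

\bibitem{Mnev} N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry---Rohlin Seminar}, Lecture Notes in Math., vol.~1346, Springer, 1988.

\bibitem{Wiles} A.~Wiles, ``Modular elliptic curves and Fermat's last theorem,'' \emph{Ann. of Math.}, vol.~141, no.~3, pp.~443--551, 1995.

\bibitem{OAI} OpenAI, ``Hilbert's tenth problem over the rational numbers,'' preprint, github.com/openai/math, 2026.

\bibitem{Mat} Y.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

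\end{thebibliography}

\end{document}
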